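\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\title{On the Best Order of Power Divergence Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the information divergence statistic, despite its maximal Bahadur efficiency, is in general not the best power divergence statistic. For $n$ observations in $k$ cells with $\ln n\ll k\ll n$, the logarithms of the attained levels of all positive orders are compared up to $o(k)$. If the variance of the log-likelihood ratio is positive and below a critical value, the best order is $1-t^{\ast}k/n$ with $t^{\ast}>0$, and order $1$ needs a number of additional observations proportional to $k$. From the critical value on, no order improves on $1$ at this accuracy. For equiprobable cells the critical value is infinite exactly when the information divergence of the alternative exceeds $2-\gamma-\ln2=0.7296\ldots$, where $\gamma$ is Euler's constant. If $n/k$ is a large constant, the information divergence statistic is beaten already in the first order. The proofs rest on an evaluation of the error probabilities up to a factor $e^{o(k)}$.
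\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ests} of fit for a random source are commonly carried out after quantization. The sample space is divided into $k$ cells, and $n$ independent observations are reduced to the vector $\mathbf{X}_n$ of cell counts. Let $P_n$ be the true vector of cell probabilities and $Q_n$ the hypothetical one. The hypothesis $\mathcal{H}:P_n=Q_n$ is rejected if $\hat P_n=\mathbf{X}_n/n$ is far from $Q_n$. The distance is usually measured by a power divergence $D_\alpha(\hat P_n,Q_n)$ of some order $\alpha>0$ \cite{CR}. The same test is obtained from the R\'enyi divergence
\begin{align*}
D_\alpha(P\Vert Q)&=\frac{1}{\alpha-1}\ln\sum_{j=1}^k p_j^\alpha q_j^{1-\alpha}\\
&=\frac{\ln\left(1+\alpha(\alpha-1)D_\alpha(P,Q)\right)}{\alpha-1}.
\end{align*}
The orders $2$ and $1/2$ give the Pearson and Freeman--Tukey tests. The limit $\alpha=1$ is the information divergence $\sum p_j\ln(p_j/q_j)$, which gives the likelihood ratio test.

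Comparisons by large deviations have so far favored the order $1$. For fixed $k$ this goes back to Hoeffding \cite{Hoeffding} and Bahadur \cite{Bahadur}. For increasing $k$, Quine and Robinson \cite{QR} showed that order $1$ is more Bahadur efficient than order $2$, and Harremo\"es and Vajda \cite{HV08,HVisit,HV10} treated the other positive orders. Under the rate conditions of \cite{HV10}, the orders $\alpha>1$ have efficiency zero for the uniform hypothesis, and an order $\alpha\leq1$ has an error exponent asymptotic to $nD_\alpha(P_n\Vert Q_n)$. This exponent is largest at $\alpha=1$. All orders $\alpha\leq1$ are tied when $P_n$ is $Q_n$ conditioned on a set of cells.

Thus the efficiency increases up to $\alpha=1$ and then drops to zero. A maximum at a discontinuity of a limit says little about the maximum before the limit is taken. In this paper we ask whether $1$ is really the best order, and we find that it often is not. The answer depends on the alternative only through the mean $\Delta$ and the variance $V$ of the log-likelihood ratio. If $0<V<V^{\ast}(\Delta)$ for a function $V^{\ast}$ determined below, then the best order is $1-t^{\ast}k/n$ with $t^{\ast}>0$, and its attained level is smaller than that of order $1$ by a factor exponential in $k$. Beyond a critical divergence one has $V^{\ast}(\Delta)=\infty$. For instance, if $N(0,1)$ is tested with equiprobable cells and the true law is $N(\theta,1)$, then such an improvement exists if and only if $|\theta|>1.2080\ldots$\,. We also break the tie found in \cite{HV10} in favor of the orders below $1$. Related work and the origin of the tools are described in the Appendix.

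\section{Basic model}

We write $\lambda=n/k$, $P_n=(p_j)$, $Q_n=(q_j)$ and $w_j=kq_j$. The possible values of $\hat P_n$ are called types. For a distribution $S=(s_j)$ on the cells put
\[
R_\alpha(S)=D_\alpha(S\Vert Q_n),\quad
\mathcal{V}(S)=\sum_j s_j\Big(\ln\frac{s_j}{q_j}-R_1(S)\Big)^2 .
\]

\paragraph{Convention}
Limits are taken along an arbitrary sequence of pairs $(n,k)$, so we may pass to subsequences. Probabilities refer to the alternative $P_n$ unless $\mathcal{H}$ is indicated. The letter $C$ denotes constants independent of $n$. The following assumptions are in force unless the contrary is stated.

\begin{description}
\item[\textbf{A1:}] $\lambda\to\infty$ and $k/\ln n\to\infty$.

\item[\textbf{A2:}] All $w_j$ lie in a fixed interval $[\varrho,1/\varrho]$ with $\varrho>0$, and their empirical distribution converges weakly to the law of a random variable $W$.

\item[\textbf{A3:}] $R_1(P_n)\to\Delta>0$, $\mathcal{V}(P_n)\to V$, and $R_\beta(P_n)$ is bounded for some $1<\beta\leq2$.
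\end{description}

Then $\Delta$ and $V$ are finite and $\E W=1$. For equiprobable cells $W=1$.

\begin{definition}
The \emph{error function} and the \emph{attained level} (the $p$-value) of order $\alpha$ are
\[
\err_{\alpha,n}(x)=\PP(R_\alpha(\hat P_n)\geq x\mid\mathcal{H}),\quad
L_{\alpha,n}=\err_{\alpha,n}(R_\alpha(\hat P_n)).
\]
The \emph{gain per cell} of order $\alpha$ is
\[
G_n(\alpha)=\frac1k\ln\frac{L_{1,n}}{L_{\alpha,n}} .
\]
The limit in probability of $\sup_{\alpha>0}G_n(\alpha)$ is called the \emph{Bahadur deficiency} of order $1$.
\end{definition}

Bahadur efficiency compares $\ln L_{\alpha,n}$ on the scale $n$, and the deficiency does so on the finer scale $k$. Proposition~\ref{P:size} converts it into a number of observations.

\paragraph{Motivation of the next definition}
Under $\mathcal{H}$ the probability of a type $S$ is roughly proportional to $e^{-nR_1(S)}\prod_j s_j^{-1/2}$. The product is the density of the Jeffreys prior, under which the $ks_j$ resemble independent $\chi^2$ variables with one degree of freedom. Replacing the order $1$ by $1-t/\lambda$ lowers $nR_\alpha(S)$ by about $kt\mathcal{V}(S)/2$. One therefore expects a large deviation problem for $\chi^2$ variables with two constraints and a variance penalty.

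\begin{definition}
Let $\varphi(z)=(2\pi z)^{-1/2}e^{-z/2}$. For fixed $x>0$ put $u=u(z,w)=\ln(z/w)-x$, and for real $a,b,t$ put
\begin{align*}
H(z,w)&=a(z-1)+bzu-tzu^2/2,\\
\Lambda(a,b,t)&=\E\ln\int_0^\infty e^{H(z,W)}\varphi(z)\,dz .
\end{align*}
The \emph{second-order Bahadur function} is
\begin{equation}
K(x,t)=-\inf_{a,b}\Lambda(a,b,t),\qquad t\geq0. \label{K}
\end{equation}
The \emph{critical variance} and the \emph{critical divergence} are
\begin{align*}
V^{\ast}(x)&=\lim_{t\downarrow0}\,2\left(K(x,t)-K(x,0)\right)/t,\\
\Delta_c&=2-\gamma-\ln2-\E\ln W .
\end{align*}
\end{definition}

If $Z$ has density $\varphi$ and is independent of $W$, then $\E Z=1$ and $\E[Z\ln Z]=2-\gamma-\ln2$. Hence
\begin{equation}
\E[Z\,u(Z,W)]=\Delta_c-x. \label{mean}
\end{equation}

\section{Consistency}

This section describes the statistics under the alternative. Fix a constant $B$ with $1/\varrho+\sum p_j^\beta q_j^{1-\beta}\leq B$ for all $n$, and put $\beta_0=(1+\beta)/2$. Let $\mathcal{T}_n$ be the set of types $S$ with
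\[
\sum_j|s_j-p_j|\leq2\lambda^{-1/2},\qquad
\sum_j s_j^{\beta_0}q_j^{1-\beta_0}\leq B+2 .
\]

\begin{lemma}
\label{L:typ}$\PP(\hat P_n\in\mathcal{T}_n)\to1$. This remains true if \textbf{A1} is replaced by $n\geq k\to\infty$.
\end{lemma}

\begin{IEEEproof}
By the Efron--Stein inequality \cite{BLM}, a statistic that changes by at most $c/n$ when one observation is changed has variance at most $c^2/(2n)$. Thus $\sum|\hat p_j-p_j|$ has variance at most $2/n$. Its mean is at most $\sum(p_j/n)^{1/2}\leq\lambda^{-1/2}$, so the first condition fails with probability at most $2/k$.

For a binomial count, size biasing and Jensen's inequality give $\E\hat p_j^{\beta}\leq p_j(p_j+1/n)^{\beta-1}$. With $r_j=\hat p_j/q_j$ this yields $\E\sum q_jr_j^\beta\leq B$, and hence also $\E\sum q_jr_j^{\beta_0}\leq B$. For $c>1$,
\[
\sum q_jr_j^{\beta_0}\leq\sum q_j\min\{r_j,c\}^{\beta_0}+c^{\beta_0-\beta}\sum q_jr_j^\beta .
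\]
The first term has mean at most $B$ and variance $O(1/n)$. The second exceeds $1$ with probability at most $Bc^{\beta_0-\beta}$. Let first $n$ and then $c$ tend to infinity.
\end{IEEEproof}

\begin{lemma}
\label{L:cons}If $S_n\in\mathcal{T}_n$, then $R_1(S_n)\to\Delta$ and $\mathcal{V}(S_n)\to V$. Moreover, for $|\epsilon|\leq(\beta_0-1)/2$,
\begin{equation}
\left|R_{1-\epsilon}(S_n)-R_1(S_n)+\epsilon\mathcal{V}(S_n)/2\right|\leq C\epsilon^2, \label{taylor}
\end{equation}
and for all $\alpha>0$,
\begin{equation}
R_\alpha(S_n)\leq\beta_0^{-1}\ln k+C. \label{max}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\psi(r)$ be $r\ln r$ or $r\ln^2r$. It is continuous on $[0,\infty)$ and $o(r^{\beta_0})$ at infinity. So for every $\delta>0$ there is $C_\delta$ with
\begin{equation}
|\psi(r)-\psi(\tilde r)|\leq\delta(1+r^{\beta_0}+\tilde r^{\beta_0})+C_\delta|r-\tilde r|. \label{psi}
\end{equation}
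Insert $r_j=s_j/q_j$ and $\tilde r_j=p_j/q_j$, and sum with the weights $q_j$. This proves the two limits.

The function $\kappa(\theta)=\ln\sum q_jr_j^{1+\theta}=\theta R_{1+\theta}(S_n)$ has $\kappa'(0)=R_1(S_n)$ and $\kappa''(0)=\mathcal{V}(S_n)$. For $|\theta|\leq(\beta_0-1)/2$ the sums $\sum q_jr_j^{1+\theta}|\ln r_j|^i$, $i\leq3$, are bounded, and $\kappa(\theta)\geq\theta R_1(S_n)$ is bounded below. Hence $\kappa'''$ is bounded, which gives (\ref{taylor}). Finally, $R_\alpha(S_n)\leq\ln\max r_j$ and $(\varrho/k)\max r_j^{\beta_0}\leq B+2$, which gives (\ref{max}).
\end{IEEEproof}

\section{The second-order Bahadur function}

The aim of this section is the expansion of the error function in Theorem~\ref{T:tail}. Two lemmas on the function $K$ come first, and the upper and lower bounds follow.

By a \emph{kernel} we mean a bounded function $f(z|w)$, $w\in[\varrho,1/\varrho]$, which is a probability density in $z$, is continuous in $w$, and vanishes for $z$ outside some interval $[1/M,M]$. Let $Y$ have the conditional density $f(\cdot|W)$, let $U=u(Y,W)$, and put
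\begin{gather*}
\mu(f)=(\E Y-1,\ \E[YU]),\qquad v(f)=\E[YU^2],\\
I(f)=\E\ln\frac{f(Y|W)}{\varphi(Y)}\geq0 .
\end{gather*}
The kernel is \emph{centered} (at $x$) if $\mu(f)=0$.

\begin{lemma}
\label{L:dual}For $t\geq0$ the infimum in (\ref{K}) is finite and attained. With $f$ ranging over the centered kernels,
\begin{equation}
\inf_f\left\{I(f)+\frac t2v(f)\right\}=
\begin{cases}K(x,t),&t\geq0,\\-\infty,&t<0,\end{cases} \label{dual}
\end{equation}
and $\inf_f v(f)=0$, $\sup_f v(f)=\infty$.
\end{lemma}

\begin{IEEEproof}
The kernels form a convex set on which $\mu$ and $v$ are affine. Let $Y=W\xi$, where $\xi$ is independent of $W$ and has a continuous density with compact support in $(0,\infty)$. This defines a kernel with
\[
\mu=(\E\xi-1,\ \E[\xi(\ln\xi-x)]),\quad v=\E[\xi(\ln\xi-x)^2].
\]
So the closure of the range of $\mu$ contains the points $(c-1,c\ln c-cx)$ for $c=0,1,e^x,e^{x+1}$. The origin is interior to their convex hull, and therefore to the range of $\mu$. Fix $\eta>0$ and four kernels with $\mu=(\pm\eta,\pm\eta)$.

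Let $\xi$ approximate the variable that equals $e^x$ with probability $e^{-x}$ and $0$ otherwise. Then $\mu\to0$ and $v\to0$. An admixture of the four kernels with vanishing weight centers these kernels. Hence $\inf v(f)=0$.

Define $\Lambda_M$ like $\Lambda$, with the integral restricted to $[1/M,M]$. For a kernel supported there, Jensen's inequality gives
\begin{equation}
\Lambda\geq\Lambda_M\geq\langle(a,b),\mu(f)\rangle-tv(f)/2-I(f). \label{gibbs}
\end{equation}
Fix $t$. The four kernels show that $\Lambda_M\geq\eta(|a|+|b|)-C$ for all large $M$. So the smooth function $\Lambda_M(\cdot,\cdot,t)$ has a minimizer. At that point let $f_M$ be the kernel proportional to $e^H\varphi$ on $[1/M,M]$. It is centered, because $\mu(f_M)$ is the gradient of $\Lambda_M$, and
\[
I(f_M)+tv(f_M)/2=-\min\Lambda_M .
\]
Now $\Lambda_M\uparrow\Lambda$. If $c=\lim_M\min\Lambda_M$ is finite, the nonempty compact sets $\{\Lambda_M\leq c\}$ decrease and have a common point, at which $\Lambda\leq c$. Thus in all cases $\min\Lambda_M\uparrow\min\Lambda$. Together with (\ref{gibbs}) this shows that the left side of (\ref{dual}) equals $-\min\Lambda$. For $t\geq0$ we have $\Lambda(0,0,t)\leq0$, and for $t<0$ we have $\Lambda\equiv\infty$. The latter case and $I\geq0$ also give $\sup v(f)=\infty$.
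\end{IEEEproof}

\begin{lemma}
\label{L:K}The function $K(x,\cdot)$ is continuous and strictly concave on $[0,\infty)$. As $t\to\infty$, $K(x,t)\to\infty$ and $K(x,t)/t\to0$. Further:
\begin{enumerate}
\item $K(x,0)>0$ for $x<\Delta_c$, and $K(x,0)=0$ for $x\geq\Delta_c$.
\item If $x\leq\Delta_c$, there is a conditional density $f_0(z|w)$ proportional to $e^{az+bzu}\varphi(z)$ with $b\leq0$ and $\mu(f_0)=0$, and $V^{\ast}(x)=v(f_0)<\infty$.
\item If $x>\Delta_c$, then $V^{\ast}(x)=\infty$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The functions $1,z,zu,zu^2$ are linearly independent. By H\"older's inequality $\Lambda$ is therefore strictly convex where it is finite. Since the infimum in (\ref{K}) is attained, $K(x,\cdot)$ is strictly concave. By (\ref{dual}) it is nondecreasing and upper semicontinuous, so it is continuous also at $0$. The limits at infinity follow from $\Lambda(0,0,t)\to-\infty$ and $\inf v(f)=0$.

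Note that
\begin{equation}
\Lambda(a,b,0)<\infty\iff b<0,\text{ or }b=0\text{ and }a<1/2. \label{dom}
\end{equation}
Jensen's inequality and (\ref{mean}) give $\Lambda(a,b,0)\geq b(\Delta_c-x)$. For $x\geq\Delta_c$ the minimum is thus $0$, attained at $a=b=0$. For $x<\Delta_c$ the left derivative of $\Lambda(0,b,0)$ at $b=0$ is $\Delta_c-x>0$. The minimum is then negative, so it is attained at a point with $b<0$, where the gradient vanishes. This proves 1).

For $x\leq\Delta_c$ let $f_0$ correspond to the minimizer $(a,b)$ just found. Then $\mu(f_0)=0$ (by (\ref{mean}) if $x=\Delta_c$) and $I(f_0)=K(x,0)$. The lower bound (\ref{gibbs}) for $\Lambda$ holds for $f_0$ as well, so
\[
K(x,t)\leq K(x,0)+tv(f_0)/2 .
\]
On the other hand, with $Y$ distributed according to $f_0$,
\[
K(x,t)\geq-\Lambda(a,b,t)\geq K(x,0)-\ln\E e^{-tYU^2/2},
\]
and the right side is $K(x,0)+tv(f_0)/2+o(t)$. This proves 2).

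For $x>\Delta_c$ take $a=0$ and $b=\sqrt t/2$. Then $H\leq z/8$, so $e^H\leq1+H+H^2e^{z/8}$. By (\ref{mean}), as $t\downarrow0$,
\[
K(x,t)\geq1-\E e^{H(Z,W)}\geq\tfrac12(x-\Delta_c)\sqrt t-O(t).
\]
This proves 3).
\end{IEEEproof}

For $W=1$ and $x=\Delta_c$ we have $f_0=\varphi$. So $V^{\ast}(\Delta_c)$ is the variance of the logarithm of a $\chi^2$ variable with three degrees of freedom, namely $\pi^2/2-4$. At $\Delta_c$ the critical variance jumps from this value to infinity.

We turn to the error function. Given orders $\alpha_n>0$ and thresholds $x_n\to x>0$, put
\[
\epsilon=1-\alpha_n,\quad t_n=\epsilon\lambda,\quad g(u)=\frac{e^{-\epsilon u}-1+\epsilon u}{\epsilon},
\]
with $g=0$ if $\epsilon=0$. For a vector $\mathbf{z}=(z_j)\geq0$ put
\[
u_j=\ln\frac{z_j}{w_j}-x_n,\qquad T(\mathbf{z})=\sum_jz_j\left(u_j-g(u_j)\right),
\]
where terms with $z_j=0$ vanish. If $\sum z_j=k$ and $d=R_{\alpha_n}(\mathbf{z}/k)-x_n$, then $T(\mathbf{z})/k$ equals $(1-e^{-\epsilon d})/\epsilon$, or $d$ if $\epsilon=0$. Hence
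\begin{equation}
R_{\alpha_n}(\mathbf{z}/k)\geq x_n\iff T(\mathbf{z})\geq0. \label{rej}
\end{equation}
Let $\sigma(m)=m^me^{-m}/m!$, with $\sigma(0)=1$. For a vector of counts $\mathbf{m}=\lambda\mathbf{z}$ the multinomial formula reads
\begin{equation}
\PP(\mathbf{X}_n=\mathbf{m}\mid\mathcal{H})=\frac{e^{-nx_n-\lambda T(\mathbf{z})}}{\sigma(n)}\prod_j\sigma(m_j)e^{-m_jg(u_j)}. \label{exact}
\end{equation}
By Stirling's formula and \textbf{A1}, $\ln\sigma(n)=o(k)$. Also, for $m=\lambda z\geq1$,
\begin{equation}
\sigma(m)\leq(2\pi m)^{-1/2}=(e/\lambda)^{1/2}e^{(z-1)/2}\varphi(z), \label{stirling}
\end{equation}
and the ratio of the two sides tends to $1$ as $m\to\infty$.

\begin{lemma}
\label{L:up}If $\alpha_n\leq1$ and $t_n\to t<\infty$, then
\[
\ln\err_{\alpha_n,n}(x_n)\leq-nx_n+\frac k2\ln(e\lambda)-kK(x,t)+o(k).
\]
\end{lemma}

\begin{IEEEproof}
Let $(a,b)$ attain the infimum in (\ref{K}), and let $n$ be so large that $\lambda>|b|$. On the event (\ref{rej}) we have $e^{-\lambda T}\leq e^{bT}$. Multiply (\ref{exact}) by $1=\prod_je^{(a-1/2)(z_j-1)}$, apply (\ref{stirling}), and extend the summation to all vectors of nonnegative integers. The result is
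\begin{equation}
\err_{\alpha_n,n}(x_n)\leq\frac{e^{-nx_n}(e\lambda)^{k/2}}{\sigma(n)}\prod_j\Sigma_n(w_j), \label{prod}
\end{equation}
where, with $u=\ln(z/w)-x_n$,
\begin{align*}
\Sigma_n(w)&=\frac{e^{-a}}{\sqrt\lambda}+\frac1\lambda\sum_{m\geq1}\varphi(m/\lambda)e^{H_n(m/\lambda,w)},\\
H_n(z,w)&=a(z-1)+bzu-(\lambda+b)zg(u).
\end{align*}
Since $(\lambda+b)g(u)\to tu^2/2$ locally uniformly, $H_n\to H$ locally uniformly for $z>0$.

We claim that $H_n\leq C+cz$ for some $c<1/2$ and all large $n$. For $t=0$ this follows from $g\geq0$ and (\ref{dom}). For $t>0$ choose $u_0\geq1$ with $tu_0/2>|a|+|b|$. The ratio $g(u)/u$ increases for $u>0$. So for large $n$ and all $u\geq u_0$ we have $(\lambda+b)g(u)\geq(|a|+|b|)u$, and $H_n\leq|a|$. For $u<u_0$ both $z$ and $z|u|$ are bounded. The claim follows.

Write the Riemann sum in $\Sigma_n(w)$ as an integral over $z>0$ by setting $m=\lceil\lambda z\rceil$. The integrand is dominated by $Cz^{-1/2}e^{-(1/2-c)z}$. Hence $\Sigma_n(w^{(n)})\to\int e^{H(z,w)}\varphi(z)\,dz$ whenever $w^{(n)}\to w$. The convergence is therefore uniform on $[\varrho,1/\varrho]$, and the limit is continuous and positive. By \textbf{A2}, $k^{-1}\sum\ln\Sigma_n(w_j)\to-K(x,t)$, and (\ref{prod}) gives the assertion.
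\end{IEEEproof}

The lower bound is more delicate. Because of the factor $e^{-\lambda T}$ in (\ref{exact}), we must count types that exceed the threshold by only $o(k/n)$. The next lemma allows $t_n$ to be negative or unbounded.

\begin{lemma}
\label{L:low}If $\alpha_n\to1$ and $f$ is a kernel centered at $x$, then
\begin{multline*}
\ln\err_{\alpha_n,n}(x_n)\geq-nx_n+\frac k2\ln(e\lambda)\\
-k\Big(I(f)+\frac{t_n}2v(f)+o(1+|t_n|)\Big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
Put $h=-\E\ln f(Y|W)$. Call a sequence of sets in $\mathbb{R}^k$ \emph{regular} if all coordinates of their points lie in one compact subset of $(0,\infty)$ and, uniformly over these points, the averages over $j$ of
\begin{equation}
z_j,\quad z_ju_j,\quad z_ju_j^2,\quad\ln\varphi(z_j) \label{four}
\end{equation}
tend to $1$, $0$, $v(f)$ and $\E\ln\varphi(Y)$, respectively. Regularity is preserved if the points are moved by $o(1)$ in the maximum norm. Call the sets \emph{large} if their volume is at least $e^{kh-o(k)}$. Within a hyperplane $\sum z_j=\mathrm{const}$, volume is measured in the coordinates $z_1,\ldots,z_{k-1}$.

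\emph{Step 1 (a large set of distributions).} Draw the $z_j$ independently from the densities $f(\cdot|w_j)$. The averages of (\ref{four}) and of $-\ln f(z_j|w_j)$ have variances $O(1/k)$. By \textbf{A2} their means tend to the four values above and to $h$. So there are regular sets of probability at least $1/2$ on which the joint density is at most $e^{-kh+o(k)}$. These sets are large. On them $\sum z_j$ ranges over an interval of length $o(k)$. By Fubini's theorem some section $\sum z_j=c_nk$ with $c_n\to1$ is large. Dividing by $c_n$ we get large regular sets $A_n$ in the hyperplane $\sum z_j=k$.

\emph{Step 2 (moving to the threshold).} For $\mathbf{z}\in A_n$ let $\mathbf{z}^s=\mathbf{w}+s(\mathbf{z}-\mathbf{w})$. For $s$ in a fixed neighborhood of $1$ the coordinates stay in a compact subset of $(0,\infty)$. There $T(\mathbf{z}^s)/k$ is Lipschitz in $s$ with a constant $C$, and
\[
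T(\mathbf{z}^s)/k=R_1(\mathbf{z}^s/k)-x_n+O(|\epsilon|).
\]
The function $R_1(\mathbf{z}^s/k)$ is convex in $s$, vanishes at $s=0$, and equals $x+o(1)$ at $s=1$. Hence, if $\eta_n\downarrow0$ slowly enough, $T(\mathbf{z}^s)$ is negative at $s=1-\eta_n$ and exceeds $k/\lambda$ at $s=1+\eta_n$, for all $\mathbf{z}\in A_n$.

Put $\delta_n=k^{-1/4}+\lambda^{-1/2}$. For large $n$ and each $\mathbf{z}\in A_n$, the set of $s\in[1-\eta_n,1+\eta_n]$ with
\begin{equation}
\delta_nk\leq\lambda T(\mathbf{z}^s)\leq2\delta_nk \label{shell}
\end{equation}
has measure at least $\delta_n/(C\lambda)\geq1/n$. By Fubini's theorem a single value $s_n$ satisfies (\ref{shell}) on a part of $A_n$ of relative volume at least $1/n$. Let $A_n'$ be the image of this part under $\mathbf{z}\mapsto\mathbf{z}^{s_n}$. These sets are regular. They are large because $s_n^{k-1}/n=e^{o(k)}$.

\emph{Step 3 (rounding).} Let $\xi_1,\ldots,\xi_{k-1}$ be independent and uniform on $[0,1)$. For $\mathbf{z}\in A_n'$ put $N_0=0$, $N_k=n$,
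\[
N_j=\lfloor\lambda(z_1+\cdots+z_j)+\xi_j\rfloor,\qquad0<j<k,
\]
and $m_j=N_j-N_{j-1}$. The errors $d_j=N_j-\lambda(z_1+\cdots+z_j)$ are independent, have mean zero, and satisfy $|d_j|\leq1$. Since $m_j-\lambda z_j=d_j-d_{j-1}$, the $m_j$ are positive for large $n$. The summands of $T$ have uniformly bounded first and second derivatives on compact subsets of $(0,\infty)$. Therefore
\[
\lambda T(\mathbf{m}/\lambda)-\lambda T(\mathbf{z})=\sum_jb_jd_j+O(k/\lambda)
\]
with bounded nonrandom $b_j$. By Chebyshev's inequality and (\ref{shell}), for large $n$ we have
\begin{equation}
0\leq\lambda T(\mathbf{m}/\lambda)\leq3\delta_nk \label{good}
\end{equation}
with probability at least $1/2$.

By Fubini's theorem we can fix $(\xi_j)$ so that (\ref{good}) holds on at least half the volume of $A_n'$. The points that are then rounded to a given $\mathbf{m}$ have volume at most $\lambda^{1-k}$. Since $\ln\lambda=o(k)$, we obtain at least $\lambda^ke^{kh-o(k)}$ distinct vectors $\mathbf{m}$ satisfying (\ref{good}). The points $\mathbf{m}/\lambda$ form regular sets.

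\emph{Step 4 (summation).} All these vectors belong to the event (\ref{rej}). For bounded $u$ we have $\lambda g(u)=t_nu^2(1+O(|\epsilon|))/2$. By (\ref{exact}), (\ref{good}) and the asymptotic equality in (\ref{stirling}), each of the vectors has probability at least
\[
(e/\lambda)^{k/2}e^{-nx_n+k\left(\E\ln\varphi(Y)-t_nv(f)/2-o(1+|t_n|)\right)}
\]
under $\mathcal{H}$. Multiply by their number and use $I(f)=-h-\E\ln\varphi(Y)$.
\end{IEEEproof}

\begin{theorem}
\label{T:tail}Let \textbf{A1} and \textbf{A2} hold. If $x_n\to x>0$, $\alpha_n\leq1$ and $(1-\alpha_n)n/k\to t<\infty$, then
\[
\ln\err_{\alpha_n,n}(x_n)=-nx_n+\frac k2\ln\frac{en}{k}-kK(x,t)+o(k).
\]
\end{theorem}

\begin{IEEEproof}
Combine Lemmas \ref{L:up} and \ref{L:low} with (\ref{dual}).
\end{IEEEproof}

Since the sequence $x_n$ is arbitrary, the expansion also holds for random $x_n\pto x$, with remainder $o_p(k)$.

\section{Bahadur deficiency}

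In this section $V>0$. The case $V=0$ is the subject of Section~\ref{S:cont}. Put
\[
\Gamma(t)=K(\Delta,t)-K(\Delta,0)-tV/2,\qquad0\leq t<\infty,
\]
and $\Gamma(t)=-\infty$ for all other $t\in[-\infty,\infty]$. The best order is identified in Theorem~\ref{T:main} by means of the following lemma.

\begin{lemma}
\label{L:gain}Let $\alpha_n>0$ and $t_n=(1-\alpha_n)\lambda\to t\in[-\infty,\infty]$. Evaluate the attained levels at arbitrary types $S_n\in\mathcal{T}_n$. Then
\[
\limsup G_n(\alpha_n)\leq\Gamma(t).
\]
If $\alpha_n\leq1$ and $t<\infty$, then $G_n(\alpha_n)\to\Gamma(t)$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{L:cons} and Theorem~\ref{T:tail},
\begin{equation}
\ln L_{1,n}=-nR_1(S_n)+\frac k2\ln(e\lambda)-kK(\Delta,0)+o(k). \label{L1}
\end{equation}
In particular $\ln L_{1,n}=-n\Delta+o(n)$. Put $x_n=R_{\alpha_n}(S_n)$. We may assume that $\alpha_n\to\alpha\in[0,\infty]$.

\emph{Case i ($\alpha=1$).} By (\ref{taylor}), $x_n\to\Delta$ and
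\[
nR_1(S_n)-nx_n=kt_n\left(V/2+o(1)\right).
\]
The second assertion now follows from (\ref{L1}) and Theorem~\ref{T:tail}. For general $t_n$, Lemma~\ref{L:low} gives
\[
G_n(\alpha_n)\leq I(f)-K(\Delta,0)+\frac{t_n}2(v(f)-V)+o(1+|t_n|)
\]
for every kernel $f$ centered at $\Delta$. We apply Lemma~\ref{L:dual}. For finite $t$ take the infimum over $f$. For $t=\infty$ choose $f$ with $v(f)<V$, and for $t=-\infty$ choose $f$ with $v(f)>V$.

\emph{Case ii ($\alpha<1$).} Use (\ref{taylor}) with a small fixed $\epsilon>0$, and the monotonicity of the R\'enyi divergence in its order. This gives $0<\eta<\Delta/2$ such that $x_n\leq\Delta-2\eta$ for large $n$. Since $\max q_j\to0$, there is a set $J$ of cells with $\Delta-2\eta\leq-\ln Q_n(J)\leq\Delta-\eta$. Every $S$ supported by $J$ satisfies
\begin{equation}
R_{\alpha_n}(S)=-\ln Q_n(J)+D_{\alpha_n}(S\Vert Q_n(\cdot|J)), \label{support}
\end{equation}
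which is at least $x_n$. So $L_{\alpha_n,n}\geq Q_n(J)^n\geq e^{-n(\Delta-\eta)}$, and $G_n(\alpha_n)\leq-\lambda(\eta+o(1))\to-\infty$.

\emph{Case iii ($\alpha>1$).} Under $\mathcal{H}$, the first $\lceil n/\ln^2k\rceil$ observations all fall into the first cell with probability $e^{-o(n)}$. On this event
\[
R_{\alpha_n}(\hat P_n)\geq\ln(\varrho k)-\frac{2\alpha_n}{\alpha_n-1}\ln\ln k .
\]
By (\ref{max}) this exceeds $x_n$ for large $n$. So $\ln L_{\alpha_n,n}=-o(n)$, and $G_n(\alpha_n)=-\lambda(\Delta+o(1))\to-\infty$.
\end{IEEEproof}

\begin{theorem}
\label{T:main}Let \textbf{A1}--\textbf{A3} hold with $V>0$. Then $\Gamma$ has a unique maximizer $t^{\ast}\in[0,\infty)$, and the Bahadur deficiency of order $1$ is $\Gamma(t^{\ast})$, that is,
\begin{equation}
\sup_{\alpha>0}\ \frac1k\ln\frac{L_{1,n}}{L_{\alpha,n}}\pto\Gamma(t^{\ast}). \label{main}
\end{equation}
\begin{enumerate}
\item If $V\geq V^{\ast}(\Delta)$, then $t^{\ast}=0$ and $\Gamma(t^{\ast})=0$.
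\item If $V<V^{\ast}(\Delta)$, then $t^{\ast}>0$ and $\Gamma(t^{\ast})>0$. A sequence of orders satisfies $G_n(\alpha_n)\pto\Gamma(t^{\ast})$ if and only if
\[
\alpha_n=1-(t^{\ast}+o(1))\,\frac kn .
\]
\item If $\Delta>2-\gamma-\ln2-\E\ln W$, then 2) applies whatever the value of $V$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{L:K}, $\Gamma$ is continuous and strictly concave on $[0,\infty)$ and tends to $-\infty$ at infinity. Further, $\Gamma(0)=0$, and the right derivative at $0$ is $(V^{\ast}(\Delta)-V)/2$. So the maximizer is unique, and it is positive exactly when $V<V^{\ast}(\Delta)$. Part 3) is Lemma~\ref{L:K}, 3).

By Lemma~\ref{L:typ} it suffices to consider types in $\mathcal{T}_n$. For any choice of such types and of orders $\alpha_n$, every subsequence has a further subsequence along which $t_n$ converges in $[-\infty,\infty]$. Lemma~\ref{L:gain} thus gives $\limsup G_n(\alpha_n)\leq\Gamma(t^{\ast})$, and the orders $1-t^{\ast}/\lambda$ attain this bound. This proves (\ref{main}). In 2), the same lemma shows that $t_n\to t^{\ast}$ is sufficient. It is necessary because $\Gamma(t)<\Gamma(t^{\ast})$ at any other limit point $t$.
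\end{IEEEproof}

The gain can be realized without knowing the alternative. Put
\[
L_n^{\ast}=n\min_{1\leq i\leq n}L_{i/n,n}.
\]
By the union bound $\PP(L_n^{\ast}\leq\ell\mid\mathcal{H})\leq\ell$, so $L_n^{\ast}$ is a valid $p$-value. The orders $i/n$ correspond to values of $t$ spaced by $1/k$, and $\ln n=o(k)$. Hence $k^{-1}\ln(L_{1,n}/L_n^{\ast})\pto\Gamma(t^{\ast})$ under every alternative covered by the theorem.

The next result expresses the deficiency in observations.

\begin{proposition}
\label{P:size}Let $c>0$. Add $\lfloor ck\rfloor$ observations to the sample, keeping the cells, $P_n$ and $Q_n$ unchanged. Let $L_{1,n}'$ be the attained level of order $1$ for the enlarged sample. Then
\[
k^{-1}\ln(L_{1,n}/L_{1,n}')\pto c\Delta .
\]
Thus order $1$ needs $(\Gamma(t^{\ast})/\Delta+o(1))k$ additional observations to reach the level attained by the best order.
\end{proposition}

\begin{IEEEproof}
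Let $F_i/i$ be the value of $R_1$ at the empirical distribution of the first $i\geq n$ observations. Suppose that the next observation falls into cell $j$. The previous count $m$ of this cell is binomial with parameters $i$ and $p_j$. From $1-1/(m+1)\leq m\ln(1+1/m)\leq1$ we get
\[
F_{i+1}-F_i=\ln\frac{p_j}{q_j}+\ln\zeta+\theta,\qquad\zeta=\frac{m+1}{(i+1)p_j},
\]
with $|\theta|\leq1/(m+1)$. Given $j$, we have $\E\zeta\leq1+1/(np_j)$ and $\E\zeta^{-1}\leq1$. Use $\ln^2\zeta\leq\zeta+\zeta^{-1}-2$ and average over $j$. This gives $\E\ln^2\zeta\leq1/\lambda$ and $\E|\theta|\leq1/\lambda$.

The terms $\ln(p_j/q_j)$ of different steps are independent, with mean $\Delta+o(1)$ and bounded variance. So $F_{n'}-F_n=ck\Delta+o_p(k)$ for $n'=n+\lfloor ck\rfloor$. Apply Theorem~\ref{T:tail} to $(n,k)$ and $(n',k)$, and note that $\ln(n'/n)\to0$.
\end{IEEEproof}

When $k$ is proportional to $n$, a gain of size $k$ is a gain in Bahadur efficiency itself. So the first-order optimality of order $1$ does not extend to a bounded number of observations per cell.

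\begin{proposition}
\label{P:sparse}Let a hypothesis and an alternative be given for each $k$. Suppose that they satisfy \textbf{A2} and \textbf{A3} as $k\to\infty$, with $0<V<V^{\ast}(\Delta)$. Then there is $\lambda_0$ with the following property. For every fixed integer $\lambda\geq\lambda_0$, for $n=\lambda k$, and for the fixed order $\alpha=1-t^{\ast}/\lambda$,
\begin{equation}
\frac{\ln L_{\alpha,n}}{\ln L_{1,n}}\geq1+\frac{\Gamma(t^{\ast})}{2\Delta\lambda} \label{first}
\end{equation}
with probability tending to one as $k\to\infty$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{L:typ} it suffices to find $\lambda_0$ such that (\ref{first}) holds on $\mathcal{T}_n$ whenever $k\geq\lambda\geq\lambda_0$. Otherwise there are counterexamples with $k\geq\lambda\to\infty$. They satisfy \textbf{A1}, since $\ln n\leq2\ln k$. Along them, by Lemma~\ref{L:gain} and (\ref{L1}), the left side of (\ref{first}) is
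\[
1+\frac{kG_n(\alpha)}{-\ln L_{1,n}}=1+\frac{\Gamma(t^{\ast})+o(1)}{\Delta\lambda},
\]
which is a contradiction.
\end{IEEEproof}

\begin{example}
Let $Q_n$ be uniform, and let $p_j$ be proportional to $(1-y/k)^j$ for a fixed $y>0$. This truncated geometric alternative serves in \cite{HV10} as an example where order $1$ is more efficient than every other fixed order. The ratios $p_j/q_j$ are bounded, and Riemann sums give
\[
\Delta=\ln\frac{y}{1-e^{-y}}-1+\frac{y}{e^y-1},\quad V=1-\frac{y^2e^y}{(e^y-1)^2}>0.
\]
For $y\geq6$ we have $\Delta>\ln6-1>0.79>\Delta_c$. So the deficiency of order $1$ is positive.
\end{example}

\begin{example}
\label{E:normal}Let the cells be $k$ intervals that are equiprobable under $N(0,1)$, and let the true law be $N(\theta,1)$ with $\theta\neq0$. The ratios $p_j/q_j$ are the cell averages of the likelihood ratio and converge to it in mean square under $N(0,1)$. By (\ref{psi}), \textbf{A3} holds with $\beta=2$, $\Delta=\theta^2/2$ and $V=2\Delta$. We show that
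\begin{equation}
V^{\ast}(x)<2x\quad\text{for }0<x\leq\Delta_c. \label{lognormal}
\end{equation}

With $f_0$ from Lemma~\ref{L:K}, put $\pi_0(s)=e^{2s}f_0(e^s|1)$. Let $\pi_1$ be the density of $N(x,2x)$. Both are probability densities with mean $x$, and both integrate $e^{-s}$ to $1$. Their variances are $V^{\ast}(x)$ and $2x$. The function $\ln(\pi_0/\pi_1)$ is a strictly convex quadratic plus $(a'+bs)e^s$, where either $b<0$, or $b=0$ and $a'<0$. It is positive near $-\infty$ and negative near $+\infty$. Its third derivative has at most one zero, so it has at most four zeros. Hence $\pi_0-\pi_1$ changes sign once or three times. A single change is excluded by the equality of the means, so the signs are $+,-,+,-$.

Choose $\chi(s)=s^2-c_0-c_1s-c_2e^{-s}$ to vanish at the three sign changes. Rolle's theorem and $\chi''=2-c_2e^{-s}$ show that $c_2>0$, that these zeros are simple, and that there are no others. So $\chi$ has the signs $-,+,-,+$, and
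\[
V^{\ast}(x)-2x=\int\chi\,(\pi_0-\pi_1)\,ds<0 .
\]

By (\ref{lognormal}) and Theorem~\ref{T:main}, the deficiency of order $1$ is positive if and only if
\[
|\theta|>\sqrt{2(2-\gamma-\ln2)}=1.2080\ldots
\]
\end{example}

\section{Contiguity}
\label{S:cont}

Harremo\"es and Vajda \cite{HV10} recommended small orders when $Q_n$ is not contiguous with respect to $P_n$. Example~\ref{E:normal} shows that an order below $1$ can be preferable even under mutual contiguity. We now confirm their recommendation for the alternatives
\begin{equation}
P_n=Q_n(\cdot|J_n),\quad\Delta_n=-\ln Q_n(J_n)\to\Delta\in(0,\infty), \label{cond}
\end{equation}
where $J_n$ is a set of cells. Here $Q_n$ is not contiguous with respect to $P_n$, and all orders $\alpha\leq1$ have the same Bahadur efficiency.

Under (\ref{cond}) we have $V=0$. The second assertion of Lemma~\ref{L:gain} did not use $V>0$, and $K(\Delta,t)\to\infty$ as $t\to\infty$. So the deficiency is infinite whenever $V=0$. For (\ref{cond}) its rate of growth can be found.

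\begin{proposition}
Let \textbf{A1}, \textbf{A2} and (\ref{cond}) hold. For every fixed $0<\alpha<1$,
\begin{align}
\ln L_{\alpha,n}&=-n\Delta_n+O_p(k), \label{tie1}\\
\ln L_{1,n}&=-n\Delta_n+\frac k2\ln\frac nk+O_p(k). \label{tie2}
\end{align}
Moreover, every valid $p$-value $L$ satisfies $\ln L>-n\Delta_n-k$ with probability at least $1-e^{-k}$.
\end{proposition}

\begin{IEEEproof}
Under (\ref{cond}) the probability of any event is at most $e^{n\Delta_n}$ times its probability under $\mathcal{H}$. This proves the last assertion and the lower bound in (\ref{tie1}).

By (\ref{support}), $R_1(\hat P_n)=\Delta_n+D_1(\hat P_n\Vert P_n)$. The last term is at most $\sum_{j\in J_n}(\hat p_j-p_j)^2/p_j$, whose mean is at most $k/n$. So (\ref{tie2}) follows from Theorem~\ref{T:tail}.

Again by (\ref{support}), $L_{\alpha,n}\leq\err_{\alpha,n}(\Delta_n)$. Formulas (\ref{rej}) and (\ref{exact}) with $x_n=\Delta_n$ give
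\[
\err_{\alpha,n}(\Delta_n)\leq\frac{e^{-n\Delta_n}}{\sigma(n)}\prod_j\Big(1+\sum_{m\geq1}\sigma(m)e^{-mg(\ln(m/\nu_j))}\Big),
\]
where $\nu_j=\lambda w_je^{\Delta_n}\geq1$ for large $n$. Since $\epsilon=1-\alpha$ is fixed, $g(u)\geq c\min\{u^2,1\}$ for some $c>0$. The terms with $|\ln(m/\nu_j)|>1$ add up to at most $\sum e^{-cm}$. Each remaining term is at most $C\nu_j^{-1/2}e^{-c'(m-\nu_j)^2/\nu_j}$ for some $c'>0$, so these terms also have a bounded sum. The product is therefore at most $C^k$, which completes (\ref{tie1}).
\end{IEEEproof}

Thus at these alternatives the Freeman--Tukey statistic attains a level smaller than that of the likelihood ratio statistic by the factor $(n/k)^{k/2}e^{O_p(k)}$.

\section{Appendix: Relations to previous results}

The closest earlier results are those of \cite{HV08,HVisit,HV10}. They determine the term of size $n$ in $\ln L_{\alpha,n}$ for fixed $\alpha\leq1$. It was already observed in \cite{HVisit} that relative efficiency does not capture every difference between the orders in $(0,1]$, but the comparison made there favors order $1$. Assumption \textbf{A2} adds an upper bound and a limit law to the regularity condition of \cite{HV10}. Assumption \textbf{A1} allows any $k=o(n)$ with $k/\ln n\to\infty$. We make no claim for $k=O(\ln n)$, nor about gains of size $o(k)$ when $V\geq V^{\ast}(\Delta)$.

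Finer comparisons of tests with equal Bahadur efficiency were developed by Chandra and Ghosh \cite{CG}, and by Kallenberg \cite{Kallenberg} for likelihood ratio tests in exponential families of fixed dimension. Our definition is a version for attained levels, normalized by the number of cells. Harsha, Ravi and Koch \cite{HRK} study second-order terms of divergence tests for a fixed alphabet and a fixed level. Mirakhmedov \cite{Mir} compares power divergence statistics for increasing $k$ under alternatives that approach the hypothesis.

Upper bounds on $\err_{1,n}$ for large alphabets were given by Mardia \emph{et al.} \cite{Mardia}, Agrawal \cite{Agrawal}, and Guo and Richardson \cite{GR}. In \cite[Corollary 3]{GR} the bound is $e^{-nx}$ times the Shtarkov sum $\sum_{\mathbf{m}}\prod_j\sigma(m_j)/\sigma(n)$. Under \textbf{A1} the logarithm of this sum is $(k/2)\ln(en/k)+o(k)$ \cite{SW}. Theorem~\ref{T:tail} and Lemma~\ref{L:K} show that this bound is sharp up to $e^{o(k)}$ exactly when $x\geq\Delta_c$. For $x<\Delta_c$ they supply the missing factor $e^{-kK(x,0)}$.

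Several tools are borrowed. Exponential tilting of the weights $\sigma(m)$ is used in universal coding by Yang and Barron \cite{YB}. The truncation in Lemma~\ref{L:dual} follows the usual proof of Cram\'er's theorem \cite{DZ}. The sign-change argument in Example~\ref{E:normal} belongs to the theory of Tchebycheff systems \cite{KS}. The threshold $\Delta_c$ is of the kind known as a condensation point for sums under two constraints; see Chatterjee \cite{Chatterjee}. Arenaza \emph{et al.} \cite{Arenaza} describe, by saddle-point methods, such a transition for entropy level sets under the uniform measure on the simplex. There the critical divergence is $1-\gamma$. The constant $2-\gamma-\ln2$ is its counterpart for the Jeffreys prior.

\end{document}
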